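# Convex Thresholds and the Limits of the Dual-Threshold Structure in Delay Optimal Scheduling over I.I.D. Multi-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless transmitter saves power by waiting for a good channel, and pays for this in queueing delay. Wang, Liu, Chen and Ephremides showed that the delay optimal policy under a power budget is dual-threshold-based: its queue thresholds are monotone in the channel state. We ask which monotone thresholds can actually be optimal, and whether the structure survives when several flows share the transmitter. We answer both questions for i.i.d. arrivals with finite variance and load below one, i.i.d. finite-state fading, at most one transmission per slot, infinite buffers, and budgets above the minimum power. For a single flow, the optimal policy is given by real queue thresholds that are increasing and *strictly convex* in the required power and vanish at the best channel. Conversely, every such policy with at most one randomized state is optimal for some traffic, fading law and budget. For $N$ flows on $L$ links under weighted delay, a dual-threshold-based optimal policy always exists if and only if $L=1$ or $N\le2$. With equal weights, the condition becomes $L\le2$.

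## I. Introduction

Wireless devices are expected to deliver time-critical packets while running on small batteries. Over a fading channel these demands conflict, since a packet sent at once may need far more power than one held for a better slot. Cross-layer scheduling balances them by using the queue and channel states together [2], [3].

Structural results for this problem fall into two groups. The first concerns a single flow. Threshold policies were obtained for several fading states in [4] and for adaptive rates in [5]. Wang, Liu, Chen and Ephremides [1, Theorem 5] treated bounded i.i.d. batches over an i.i.d. multi-state channel. They showed that the optimal policy has thresholds in both the queue length and the channel state, with at most one randomized state. Queue thresholds were later established for Markov arrivals [6] and Markov channels [7]. Sufficient conditions for monotonicity in a Markov channel state appear in [8]. These results establish monotonicity, but they do not determine which monotone policies occur as optima.

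The second group concerns several queues. Switching curves for two interacting queues go back to Hajek [9], and the difficulty of going beyond two dimensions is well known [10]. Priority queues on a fading link were studied in [11], and non-monotone optimal policies were found for energy harvesting transmitters in [12]. Both [1] and [7] leave multi-user scheduling to future work.

In this paper we strengthen the theorem of [1] in two ways. We keep its i.i.d. fixed-rate setting, allow unbounded batches with finite variance, and consider every budget above the minimum power.

1. For one flow, the thresholds are convex in the required power, and every convex threshold policy with at most one randomized state is optimal in some instance (Theorem 2). No narrower description is therefore valid for all traffic and fading laws.
2. The dual-threshold structure extends to any number of flows on one link, and to two flows on two links (Theorem 1). It can fail in every other configuration, even with independent flows and links (Theorem 3).

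To our knowledge, the characterization and the classification are new. The first rests on showing that the marginal cost of a packet is concave in the backlog. The second requires exact counterexamples, which we construct in light traffic.

Several tools are borrowed. We use vanishing discounts [13], Lagrangian relaxation [14], post-decision value functions [11], and a marginal-cost recursion in the spirit of George and Harrison [15]. Theorem 1 uses established propagation methods: $L^\natural$-convexity in cumulative coordinates [16], [17] for one link, and inequalities of the type in [9], [10] for two links.

Sections II–IV set up the model and the optimality conditions. Section V gives the structure of the optimal policy, Section VI gives the counterexamples, and Section VII concludes. We write $e_i$ for the $i$th unit vector, $e_0=0$, $\mathbf 1$ for the all-one vector, $|q|=\sum_iq_i$, and $\Delta_iF(q)=F(q)-F(q-e_i)$.

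## II. System Model

A transmitter serves $N$ flows over $L$ links. Flow $i$ uses link $\ell(i)$ and has delay weight $c_i>0$. Every link carries at least one flow. In slot $n$, let $a[n]\in\mathbb Z_+^N$ be the arrivals, and let $p_\ell[n]$ be the power needed to deliver one packet over link $\ell$. We assume the following throughout.

- **(A1)** The vectors $a[n]$ are i.i.d., with $\bar a_i=\mathbb E a_i>0$, $\bar a=\sum_i\bar a_i<1$ and $\mathbb E|a|^2<\infty$.
- **(A2)** The vectors $p[n]$ are i.i.d., are independent of the arrivals, and have finite support $\mathcal P\subset[0,\infty)^L$.

The components of each vector may be dependent. Note that $\Pr\{a=0\}\ge1-\bar a>0$.

After observing the arrivals and the channel, the scheduler stays silent ($s[n]=0$) or sends one packet of a backlogged flow $s[n]$. Starting from $q[0]=0$, the queues evolve as
$$t[n]=q[n-1]+a[n],\qquad q[n]=t[n]-e_{s[n]}.\tag{1}$$
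Action $s$ consumes power $p(s)$, where $p(0)=0$ and $p(i)=p_{\ell(i)}$. Let $\underline p_i$ be the least value of $p(i)$, and let $p_{\max}$ be the largest power level.

The buffers are infinite. This is how we make precise the no-overflow assumption of [1], since no finite buffer excludes overflow when two packets can arrive in one slot. The setting of [1] is then $N=L=1$ with bounded batches. For one flow we keep its notation: $\theta_m=\Pr\{a=m\}$, and channel state $w$ has probability $\eta_w>0$ and power $P_w$, where $P_1>\dots>P_W$.

## III. Probabilistic Scheduling Policy

### A. Probabilistic Scheduling

A general policy may be randomized and may depend on the whole past. A *stationary* policy draws its action from a law that depends only on the state $(t,p)$. It is *simple* if it randomizes in at most one state. A state is *reachable* if the policy visits it with positive probability. Let $f_\ell(t,p)$ be the probability of using link $\ell$, and $f_0(t,p)$ that of staying silent.

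**Definition 1.** A stationary policy is *dual-threshold-based* if, with the other coordinates fixed:

- **(T1)** each $f_\ell$, $\ell\ge1$, is nonincreasing in $p_\ell$ and nondecreasing in $t_i$ for every flow $i$ on link $\ell$;
- **(T2)** $f_0$ is nonincreasing in every $t_i$.

For one flow, let $f_{k,w}$ be the probability of transmitting when $t=k\ge1$ and the channel state is $w$. The policies described by [1, Theorem 5] are simple and dual-threshold-based. We will replace this class by a smaller one.

**Definition 2.** A vector $\kappa\in\mathbb R^W$ is a *convex threshold vector* if $\kappa_W=0$ and
$$\sigma_1>\sigma_2>\dots>\sigma_{W-1}>0,\qquad\text{where }\ \sigma_w=\frac{\kappa_w-\kappa_{w+1}}{P_w-P_{w+1}}.\tag{2}$$
A single-flow policy *follows* $\kappa$ if
$$f_{k,w}=0\ \text{ for }k<\kappa_w,\qquad f_{k,w}=1\ \text{ for }k>\kappa_w.\tag{3}$$

### B. Markov Decision Process

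Let $\beta\ge0$ be a price for power. For $F:\mathbb Z_+^N\to\mathbb R$, define
$$T_pF(t)=\min_{s:\,e_s\le t}\{F(t-e_s)+\beta p(s)\}.\tag{4}$$
Give silence the *score* $0$, and give each backlogged flow $i$ the score $\Delta_iF(t)-\beta p(i)$. The minimizers in (4) are the actions of highest score. A stationary policy that uses only these actions is *greedy* for $(F,\beta)$.

The average-cost optimality equation is
$$U(q)+g=c\cdot q+\mathbb E\,T_pU(q+a).\tag{5}$$
We call a solution *regular* if $U(0)=0$, $U$ is nondecreasing, and $U(q)=O(|q|^2)$.

**Lemma 1.** *For each $\beta\ge0$, equation (5) has exactly one regular solution $(U_\beta,g_\beta)$. Each $U_\beta(q)$ is continuous in $\beta$, and*
$$\Delta_iU_\beta(q)\ge\beta\underline p_i+c_iq_i\qquad\text{whenever }q_i\ge1.\tag{6}$$

*Proof:* See Appendix A. ∎

A policy that is greedy for $(U_\beta,\beta)$ is called *$\beta$-greedy*.

## IV. Delay and Power Tradeoff

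### A. Optimality Conditions

The two metrics are
$$D=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\mathbb E\big[c\cdot q[m-1]\big],\qquad P=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\mathbb E\big[p[m](s[m])\big].\tag{7}$$
By Little's law, $D$ is a weighted sum of the average delays of the flows. Equal weights $c_i=1/\bar a$ give the average delay over all packets. A policy is *optimal* if, among all policies, it solves
$$\min D\quad\text{s.t.}\quad P\le P_{aver}.\tag{8}$$
Rescaling $c$ does not change the optimal policies. Let $P_{\min}$ be the infimum of $P$ over policies with $D<\infty$.

**Lemma 2.** *(1) Every policy has $D+\beta P\ge g_\beta$, and every $\beta$-greedy policy attains equality.*

*(2) Suppose that $f$ is $\beta$-greedy and*
$$P(f)\le P_{aver},\qquad\beta\,(P_{aver}-P(f))=0.\tag{9}$$
*Then $f$ is optimal, and every optimal stationary policy is $\beta$-greedy at its reachable states.*

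*Proof:* See Appendix A. ∎

### B. The Light-Traffic Limit

By *$\epsilon$-traffic* we mean that each flow independently receives one packet with probability $\epsilon$, two packets with probability $\epsilon$, and none otherwise. Fix $\mathcal P$, and let the channel law converge as $\epsilon\to0$. The limit law, whose expectation we write as $\mathbb E^\circ$, may give probability zero to some states.

**Lemma 3.** *(1) Under $\epsilon$-traffic, $U_\beta(q)\to U^\circ_\beta(q)$ as $\epsilon\to0$ for each $q$, uniformly for bounded $\beta$. The limit is the unique solution of $U^\circ_\beta(0)=0$ and*
$$\mathbb E^\circ\max_{i:\,q_i>0}\big(\Delta_iU^\circ_\beta(q)-\beta p(i)\big)^+=c\cdot q,\qquad q\ne0.\tag{10}$$

*(2) Suppose that link $\ell(1)$ has at least two power levels, and that under the limit law all links are simultaneously at their least powers with positive probability. Then, for small $\epsilon$ and all $\beta$, every $\beta$-greedy policy has $P>P_{\min}$.*

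*Proof:* See Appendix B. ∎

## V. Structure of the Optimal Policy

We first extend the monotone structure to several flows. We then determine the exact shape of the thresholds for one flow.

### A. Dual-Threshold-Based Policy for Several Flows

In this subsection, number the flows so that $c_1\ge\dots\ge c_N$. The *head flow* of a backlogged link is its backlogged flow of least index. For a function $F$, put $G_\ell(t)=\Delta_iF(t)$, where $i$ is the head flow of link $\ell$.

**Lemma 4.** *Let $L=1$ or $N=L=2$. Then $F=U_\beta$ has the following properties, wherever the quantities are defined.*

- **(S1)** *The head flow maximizes $\Delta_iF(t)$ among the backlogged flows of its link.*
- **(S2)** *Each $G_\ell$ is nondecreasing in every $t_i$.*
- **(S3)** *If $N=L=2$, then $G_1-G_2$ is nondecreasing in $t_1$ and nonincreasing in $t_2$.*

*Proof:* See Appendix C. ∎

**Theorem 1.** *Let $L=1$ or $N\le2$, and let $P_{aver}>P_{\min}$. Then (8) has an optimal policy that is simple and dual-threshold-based and serves only head flows. This policy is $\beta$-greedy and satisfies (9) for some $\beta\ge0$.*

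*Proof:* See Appendix D. ∎

### B. Concavity of the Marginal Cost

For the rest of this section, $N=1$ and $W\ge2$. For $\beta>0$, put
$$\Gamma_0=P_W,\qquad\Gamma_k=\frac{U_\beta(k)-U_\beta(k-1)}{\beta},\qquad d_k=\Gamma_k-\Gamma_{k-1}\quad(k\ge1).$$
A $\beta$-greedy policy transmits when $P_w<\Gamma_k$ and waits when $P_w>\Gamma_k$. Thus $\Gamma_k$ is the most power the scheduler will spend when $k$ packets are waiting. By (6), $\Gamma_k\to\infty$. Let $k_1\ge1$ be the first index with $\Gamma_{k_1}\ge P_1$.

**Lemma 5.** *The increments satisfy*
$$d_1>d_2>\dots>d_{k_1}>d_{k_1+1}=d_{k_1+2}=\dots=\frac{c}{\beta(1-\bar a)}.$$

*Proof:* See Appendix E. ∎

### C. Convex-Threshold-Based Policy

We can now state the main result.

**Theorem 2.** *Consider one flow with power levels $P_1>\dots>P_W$.*

*(1) For all arrival and channel laws satisfying (A1)–(A2), and every $P_{aver}>P_{\min}$, there is a convex threshold vector $\kappa$ such that some simple policy following $\kappa$ is optimal. Moreover, every optimal stationary policy follows $\kappa$ at its reachable states.*

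*(2) Conversely, let $f$ be any simple policy that follows a convex threshold vector. Then $f$ is optimal for some arrival law with batches of at most two packets, some positive $\eta_1,\dots,\eta_W$, and some $P_{aver}>P_{\min}$. In this instance, every optimal stationary policy agrees with $f$ at all states where $f$ does not randomize.*

*Proof:* See Appendix F. ∎

For example, take the power levels $(10,5,2,1)$ used in the numerical study of [1]. Convexity gives $\kappa_2<4\kappa_1/9$ and $\kappa_3<\kappa_1/9$. Suppose the policy of Theorem 2(1) uses the worst channel when nine packets are waiting. Then it must use state 2 from four packets on, and state 3 even for a single packet. Monotonicity alone would allow it to wait for nine packets in both states.

### D. The Effect of Burstiness

Concavity also orders the thresholds of different arrival laws.

**Corollary 1.** *Fix the channel law, $c$ and $\beta>0$. Let $a$ and $a'$ satisfy (A1), and let $a'$ dominate $a$ in the convex order. Then the corresponding sequences satisfy $\Gamma'_k\le\Gamma_k$ for all $k$.*

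*Proof:* See Appendix E. ∎

So burstier traffic of the same rate can only raise the queue length at which a channel state comes into use. This comparison is made at an equal price of power, not at an equal budget.

## VI. Numerical Counterexamples

This section shows that the configurations in Theorem 1 cannot be enlarged. All the numbers below are exact.

**Theorem 3.** *Fix an assignment of $N$ flows to $L$ links.*

*(1) A dual-threshold-based optimal policy exists for all weights, all laws satisfying (A1)–(A2), and all $P_{aver}>P_{\min}$ if and only if $L=1$ or $N\le2$. For $L\ge3$, there are instances in which no optimal stationary policy satisfies (T1).*

*(2) If the weights are restricted to be equal, the necessary and sufficient condition is $L\le2$.*

*The counterexamples have independent flows, independent links, and batches of at most two packets per flow.*

*Proof:* Sufficiency in (1) is Theorem 1. With equal weights, $D$ and $P$ depend only on the link totals. We may then merge the flows of each link, and Theorem 1 gives sufficiency in (2).

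For necessity, take $\epsilon$-traffic, independent links and $\beta=1$. Each example specifies a limit channel law and a *test vector* of powers. If a component of the test vector is not already a level of its link, we add that level with probability $\epsilon$ and scale the other probabilities by $1-\epsilon$. Any further links have power $0$, and any further flows have weight $1$. These flows are empty in the states considered, so they do not enter (10).

Let $P_{aver}$ be the power of a $1$-greedy policy. By Lemma 3(2), $P_{aver}>P_{\min}$ for small $\epsilon$. Every backlog in Table I is reachable in the first slot. By Lemma 2, every optimal stationary policy is therefore greedy at these backlogs. By Lemma 3(1), it suffices to exhibit a violation forced by strict inequalities between the scores of $U^\circ=U_1^\circ$. We abbreviate $\Delta_i=\Delta_iU^\circ(q)$.

**Table I. The solutions $U^\circ(q)$ of (10)**

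| $q$ | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| $(1,0,0)$ | $150$ | $150$ | $37$ |
| $(0,1,0)$ | $10$ | $1$ | $2$ |
| $(0,0,1)$ | $200$ | $200$ | $9$ |
| $(1,1,0)$ | $170$ | $151.1$ | $39+\frac1{19}$ |
| $(1,0,1)$ | $362$ | $362$ | $46.2$ |
| $(0,1,1)$ | $210+\frac{10}{11}$ | $201.5$ | $11.2$ |
| $(1,1,1)$ | $378+\frac5{11}$ | $364.3$ | $48.4-\frac{109}{3515}$ |
| $(0,2,0)$ | | $3$ | |
| $(1,2,0)$ | | $153.29$ | |
| $(0,2,1)$ | | $204.25$ | |
| $(1,2,1)$ | | $367.77$ | |

In Examples 1 and 2 the weights are $c=(15,1,100)$, and the links are as follows.

- Flow 1 uses link A, whose power is $0$ with probability $0.1$ and $160$ otherwise.
- Flow 3 uses link B, whose power is $0$ or $300$ with equal probability.
- Flow 2 uses link A in Example 1. In Example 2 it uses a third link C of constant power $0$.

The test vector has $p_A=300$ and $p_B=211$.

To check these two columns, let $x$ be the largest $\Delta_i$ among the backlogged flows of link A. Let $z=\Delta_2$ if link C is present and backlogged, and $z=0$ otherwise. Put $J=0.1x+0.9\max\{x-160,z\}$, or $J=z$ if link A is empty. In every row, those of $z,x,\Delta_3$ that are defined increase in this order and are below $300$. Hence the left side of (10) is $J$ when $q_3=0$, and $(\Delta_3+J)/2$ when $q_3=1$. Substituting the tabulated values gives $c\cdot q$ in each row.

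*Example 1 ($L=2$, $N\ge3$).* At $t=(1,0,1)$ and the test vector, flow 3 has score $212-211>0$, so the scheduler must transmit. At $t=(1,1,1)$ we have
$$(\Delta_1,\Delta_2,\Delta_3)=\left(167+\tfrac6{11},\ 16+\tfrac5{11},\ 208+\tfrac5{11}\right).$$
All three scores are negative, so the scheduler must stay silent. This violates (T2).

*Example 2 ($L\ge3$).* At $t=(1,1,1)$ the scores of the three flows are $(-137.2,\ 2.3,\ 2.2)$, so flow 2 must be served. At $t=(1,2,1)$ they are $(-136.48,\ 3.47,\ 3.48)$, so flow 3 must be served. Flow 2 loses the slot because its own queue has grown. This violates (T1).

*Example 3 ($L\ge3$, equal weights).* Let $c=(1,1,1)$, with flow $i$ on link $i$. The three links have power $0$ with probabilities $1/37$, $1/2$ and $1/9$. Otherwise their powers are $50$, $50$ and $9.2$. The one-packet entries of Table I are immediate. At $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$, the tabulated values turn (10) into the identities
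$$\frac{\Delta_1+18\Delta_2}{37}=2,\qquad\frac{\Delta_1+4\Delta_3}{37}=2,\qquad\frac{\Delta_3+4\Delta_2}{9}=2,$$
$$\frac{\Delta_1+4\Delta_3+16\Delta_2+16(\Delta_3-9.2)}{37}=3,$$
respectively. Take the test vector $(50,\,2.18,\,50)$. At $t=(0,1,1)$, flow 2 has score $0.02$, so the scheduler must transmit. At $t=(1,1,1)$, flow 2 has score $0.02-\frac{109}{3515}<0$, and the other two flows also have negative scores. This violates (T2). ∎

Zero powers are used only to simplify the arithmetic. Adding $1$ to every power adds $|q|$ to $U^\circ$ and leaves all scores unchanged.

## VII. Conclusion

For fixed-rate scheduling with i.i.d. traffic and fading, and budgets above the minimum power, we determined how far the dual-threshold structure of [1] can be strengthened. For one flow, convexity in the required power is the exact restriction on the optimal thresholds. For several weighted flows, the structure is guaranteed exactly when there is one link or there are at most two flows. We have not characterized the optimal thresholds for adaptive rates or for Markov traffic and fading.

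## Appendix A: The Proof of Lemmas 1 and 2

Let $C[m]=c\cdot q[m-1]+\beta\,p[m](s[m])$ be the cost of slot $m$. Let $\tau_z=\min\{m\ge1:q[m]=z\}$, and let $\mathbb E_q$ denote expectation when $q[0]=q$.

*1) Existence.* For $\gamma\in(0,1)$, define
$$V^0=0,\qquad V^{n+1}(q)=c\cdot q+\gamma\,\mathbb E\,T_pV^n(q+a).\tag{11}$$
These finite-horizon optimal costs increase to a fixed point $V_\gamma$. It is finite, since never transmitting has finite discounted cost.

The operator $T_p$ preserves monotonicity. Indeed, an action feasible at $t+e_i$ is either feasible at $t$, or it serves flow $i$ and can be replaced by silence at $t$. Hence $V_\gamma$ is nondecreasing.

Put $B(k)=B_1k^2+B_2k$, where
$$2(1-\bar a)B_1=c_{\max},\qquad(1-\bar a)B_2=\beta p_{\max}+B_1\mathbb E(|a|-1)^2.$$
Then $c_{\max}k+\beta p_{\max}+\mathbb EB(k+|a|-1)=B(k)$ for $k\ge1$. It follows by induction that $V^n(q)\le V_\gamma(0)+B(|q|)$: the case $q=0$ is clear, and for $q\ne0$ we bound (11) by transmitting any packet. Thus
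$$0\le V_\gamma(q)-V_\gamma(0)\le B(|q|).\tag{12}$$

Along a sequence $\gamma\uparrow1$, these differences converge pointwise to some $U$. By dominated convergence, $(1-\gamma)V_\gamma(0)$ converges to some $g$, and $(U,g)$ is a regular solution of (5).

For any policy, $V_\gamma(0)\le\sum_{m\ge1}\gamma^{m-1}\mathbb EC[m]$. The upper Abel limit of a nonnegative sequence is at most its upper Cesàro limit, so $g\le D+\beta P$.

*2) The bound (6).* Let $U$ be any regular solution. Fix $i$, and put $m_k=\inf\{\Delta_iU(q):q_i\ge k\}\in[0,\infty)$. Suppose $t_i\ge k$. Use at $t-e_i$ an action that is optimal at $t$, or silence if that action is infeasible. This gives $\Delta_iT_pU(t)\ge m_{k-1}$ for $k\ge2$, and $\Delta_iT_pU(t)\ge\min\{m_1,\beta\underline p_i\}$ for $k=1$. By (5),
$$m_1\ge c_i+\min\{m_1,\beta\underline p_i\},\qquad m_k\ge c_i+m_{k-1}\quad(k\ge2).$$
The first inequality forces $m_1\ge c_i+\beta\underline p_i$, and (6) follows.

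*3) Active policies.* Call a stationary policy *$K$-active* if it always transmits when $|t|>K$, and if for each $t\ne0$ it surely transmits in some channel state. This class is closed under pointwise limits. If $F$ satisfies (6), every policy greedy for $(F,\beta)$ is $K$-active with $K=N\beta p_{\max}/c_{\min}$.

Under a $K$-active policy, the chain $q[n]$ can reach $0$ from every state, because $\Pr\{a=0\}>0$. Also,
$$\mathbb E_q|q[1]|^2-|q|^2\le-2(1-\bar a)|q|+b,\qquad b=2K+1+\mathbb E|a|^2.\tag{13}$$
The right side is at most $-(1-\bar a)(1+|q|)$ outside a finite set. The expected number of visits to that set before $\tau_0$ is finite. Summing (13) up to $\tau_0$ therefore gives $\mathbb E_q\sum_{m<\tau_0}(1+|q[m]|)<\infty$ for every $q$.

Consequently the chain has a unique stationary law, and the averages in (7) are finite limits. By (13), the stationary mean of $|q|$ is at most $b/(2-2\bar a)$.

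It follows that $P$ is continuous on the $K$-active policies under pointwise convergence. To see this, take a convergent sequence of such policies. Their stationary laws are tight, and every limit of these laws is stationary for the limit policy. The expected one-slot powers are bounded and converge pointwise, so the average powers converge.

*4) A cycle identity.* Fix a regular solution $(U,g)$ and a stationary policy. Let $\delta(q)\ge0$ be the expectation of $U(t-e_s)+\beta p(s)-T_pU(t)$ in a slot that starts from $q$. If $\mathbb E_q\sum_{m<\tau_z}(1+|q[m]|)<\infty$, then
$$\mathbb E_q\sum_{m=1}^{\tau_z}(C[m]-g)=U(q)-U(z)+\mathbb E_q\sum_{m=0}^{\tau_z-1}\delta(q[m]).\tag{14}$$
To prove this, telescope (5) up to time $\min\{n,\tau_z\}$. It remains to show that $\mathbb E_q[U(q[n]);\tau_z>n]\to0$. The backlog falls by at most one per slot, so on $\{\tau_z>n\}$,
$$|q[n]|^2\le|z|^2+2\sum_{m=n}^{\tau_z-1}|q[m]|.$$
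The claim now follows from $U=O(|q|^2)$ and dominated convergence.

*5) Uniqueness and continuity.* Take a policy that is greedy for a regular solution $(U,g)$, so that $\delta=0$. Then (14) with $q=z=0$ and the renewal-reward theorem give $D+\beta P=g$.

Let $(U',g')$ be another regular solution, and apply (14) to it under the same policy. Taking $q=z=0$ gives $g'\le g$, so $g'=g$ by symmetry. Taking $z=0$ and any $q$ then gives $U'\le U$, so $U'=U$ by symmetry.

If $\beta_n\to\beta$, the bound (12) holds uniformly in $n$. Every subsequential limit of $(U_{\beta_n},g_{\beta_n})$ is then a regular solution for $\beta$, which proves continuity. This completes Lemma 1 and, with step 1, Lemma 2(1).

*6) Proof of Lemma 2(2).* Every feasible policy has $D\ge g_\beta-\beta P_{aver}=D(f)$. Thus $f$ is optimal, and every optimal stationary policy $f'$ has $D+\beta P\le g_\beta$.

Since $D(f')<\infty$, Fatou's lemma shows that the chain of $f'$ almost surely enters a positive recurrent class. On any other path, every finite set has visit frequency zero and the average backlog diverges. By the ergodic theorem and Fatou's lemma again, some positive recurrent class $\mathcal S$ has average cost at most $g_\beta$.

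Applying (14) with $q=z\in\mathcal S$ gives $\delta=0$ on $\mathcal S$. So $f'$ is greedy at $(q+a,p)$ for all $q\in\mathcal S$ and all possible $a$ and $p$. By (6) and $\Pr\{a=0\}>0$, the backlog can decrease from each nonzero state of $\mathcal S$. Hence $0\in\mathcal S$, and the states $(q+a,p)$ above are all the reachable states. ∎

## Appendix B: The Proof of Lemma 3

(1) Let $\epsilon_n\to0$ and $\beta_n\to\beta$. The bound (12) is uniform in $n$. Every subsequential limit of the regular solutions satisfies
$$U(q)+g=c\cdot q+\mathbb E^\circ T_pU(q).$$
Setting $q=0$ gives $g=0$, and the equation becomes (10). The left side of (10) is strictly increasing in $U(q)$ wherever it is positive. So (10) determines $U$ by induction on $|q|$. We thus have convergence along all such sequences, which implies uniform convergence for bounded $\beta$.

(2) Consider the policy that transmits only when all links are at their least powers. For small $\epsilon$, this event has probability greater than $\bar a=3N\epsilon$. A quadratic drift bound like (13) then gives $D<\infty$, so $P_{\min}\le\sum_i\bar a_i\underline p_i$.

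A $\beta$-greedy policy is $K$-active, and so it serves each flow $i$ at rate $\bar a_i$. After a long run of double arrivals to flow 1 alone, starting from the empty state, it must serve flow 1 in every channel state. It therefore pays more than $\underline p_1$ for flow 1 with positive frequency. Hence $P>\sum_i\bar a_i\underline p_i$. ∎

## Appendix C: The Proof of Lemma 4

Properties (S1)–(S3) survive pointwise limits and the addition of constants. It suffices to prove them for the iterates (11).

*1) One link.* Use the coordinates $x_j=q_1+\dots+q_j$. Then $c\cdot q=\sum_j(c_j-c_{j+1})x_j$, with $c_{N+1}=0$, and all coefficients are nonnegative. Serving the head flow maps $x$ to $(x-\mathbf 1)^+$. Serving any other flow gives a componentwise larger vector.

Let $\mathcal L$ be the class of nondecreasing functions $F$ on $\mathbb Z_+^N$ for which $F(x-u\mathbf 1)$ is submodular on $\{(x,u)\in\mathbb Z^{N+1}:x\ge u\mathbf 1\}$.

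We use Topkis's theorem [18]: if a submodular function on a sublattice is minimized over some of its coordinates, and the minimum is finite, then the result is submodular in the remaining coordinates. Bounds on differences of two coordinates define a sublattice. So for $F\in\mathcal L$, the function
$$H(x,v)=F\big((x-v\mathbf 1)^+\big)=\min\{F(y-v\mathbf 1):y\ge x,\ y\ge v\mathbf 1\}$$
is submodular.

Put $\hat T_pF(x)=\min\{H(x,0),H(x,1)+\beta p\}$. This function is nondecreasing, and
$$\hat T_pF(x-u\mathbf 1)=\min_{u\le v\le u+1}\{H(x,v)+\beta p\,(v-u)\}$$
is submodular by the same theorem. Thus $\hat T_pF\in\mathcal L$.

The class $\mathcal L$ contains the holding cost, and is closed under nonnegative shifts of the argument and nonnegative combinations. Since $F$ is nondecreasing, the head flow is the best flow to serve, and $\hat T_p$ agrees with $T_p$ in the new coordinates. By induction, $V^n(q)=F^n(x(q))$ with $F^n\in\mathcal L$. This proves (S1). Finally, $G_1=H(x,0)-H(x,1)$ is nondecreasing in $x$ by submodularity, which proves (S2).

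*2) Two links.* Let $\mathcal R=\{e_j-e_k:0\le j,k\le2\}$. Let $\mathcal M$ be the class of functions $F$ on $\mathbb Z_+^2$ such that
$$F(y)+F(z)\le F(u)+F(v)\quad\text{whenever }y+z=u+v\text{ and }y-z\in\mathcal R.\tag{15}$$
It contains the linear functions, and is closed under nonnegative shifts and nonnegative combinations.

For $r,r'\in\mathcal R$, one of $r\pm r'$ lies in $\mathcal R$, because any two pairs drawn from three indices intersect. Let $F\in\mathcal M$, take $y,z,u,v$ as in (15), and let $s,s'$ be optimal actions at $u,v$. Then one of the pairs
$$(y-e_s,\ z-e_{s'}),\qquad(y-e_{s'},\ z-e_s)$$
has its difference in $\mathcal R$.

The sum of this pair is $(u-e_s)+(v-e_{s'})\ge0$, and its members differ by at most one in each coordinate. So both members are nonnegative, and the actions are feasible. The total power is unchanged. Applying (15) to this pair shows that $T_pF\in\mathcal M$. Hence all $V^n$ lie in $\mathcal M$.

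Property (S2) is (15) with $(u,v,y,z)=(t+e_i,\ t-e_\ell,\ t,\ t+e_i-e_\ell)$. Property (S3) is (15) with $(u,v,y,z)=(t+e_1-e_2,\ t-e_1,\ t,\ t-e_2)$, together with its mirror image. ∎

## Appendix D: The Proof of Theorem 1

Ties must be broken so as to meet the budget and keep monotonicity. Let $Q_\ell(q)$ be the backlog of link $\ell$, and put $\rho(q)=|q|^2+\sum_\ell Q_\ell(q)^2$. For $\zeta\ge0$, let $\Pi(\beta,\zeta)$ be the set of policies that are greedy for $(U_\beta+\zeta\rho,\beta)$ and serve only head flows. It is nonempty by (S1).

The perturbation adds $2\zeta(|t|+Q_\ell(t)-1)$ to $G_\ell(t)$. For $\zeta>0$ it therefore makes (S2) and (S3) strict. Let $\beta,\zeta>0$. If link $\ell$ has the highest score, it becomes the only best choice after one of its queues grows or $p_\ell$ falls. If some link has a nonnegative score, that score becomes positive after any queue grows. Hence every policy in $\Pi(\beta,\zeta)$ is dual-threshold-based.

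The stationary policies form a compact set under pointwise convergence. Suppose $(\beta_n,\zeta_n)\to(\beta,\zeta)$, $f_n\in\Pi(\beta_n,\zeta_n)$ and $f_n\to f$. By Lemma 1, $f\in\Pi(\beta,\zeta)$. The perturbed functions satisfy (6), so step 3 of Appendix A gives $P(f_n)\to P(f)$.

Since $P_{aver}>P_{\min}$, some policy has $D'<\infty$ and $P'<P_{aver}$. By Lemma 2(1), each $f\in\Pi(\beta,0)$ has $\beta P(f)\le D'+\beta P'$. Fix $\bar\beta>0$ with $P'+D'/\bar\beta<P_{aver}$. By compactness, all policies in $\Pi(\bar\beta,\zeta)$ are feasible when $\zeta\in(0,\bar\beta)$ is small.

For such $\zeta$, let $\beta_\zeta$ be the least $\beta\in[\zeta,\bar\beta]$ for which $\Pi(\beta,\zeta)$ contains a deterministic policy $f'$ with $P(f')\le P_{aver}$. The minimum is attained by the preceding limit property. If $\beta_\zeta=\zeta$, set $f_\zeta=f'$.

Otherwise, letting $\beta\uparrow\beta_\zeta$ gives a deterministic $f''\in\Pi(\beta_\zeta,\zeta)$ with $P(f'')\ge P_{aver}$. Enumerate the states. During the interval $[1-2^{1-j},1-2^{-j}]$, move the action law at the $j$th state linearly from that of $f'$ to that of $f''$. Together with the endpoint $f''$ at time $1$, this is a continuous path of simple policies in $\Pi(\beta_\zeta,\zeta)$. Some policy $f_\zeta$ on the path has $P(f_\zeta)=P_{aver}$.

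Now let $\zeta\to0$ along a sequence on which $\beta_\zeta\to\beta$ and $f_\zeta\to f$. Being simple and being dual-threshold-based both pass to pointwise limits. The limit $f$ lies in $\Pi(\beta,0)$ and is feasible. If $\beta>0$, then eventually $\beta_\zeta>\zeta$, so $P(f)=P_{aver}$. Thus (9) holds, and $f$ is optimal by Lemma 2. ∎

## Appendix E: The Proof of Lemma 5 and Corollary 1

*1) A recursion for the increments.* Put $h=c/\beta$ and $\phi(x)=\sum_w\eta_w(x-P_w)^+$. On $[P_W,\infty)$, the function $\phi$ is convex and strictly increasing. Its slope is below one to the left of $P_1$, and equals one to the right of $P_1$.

Averaging (4) over the channel gives $U_\beta(t)-\beta\phi(\Gamma_t)$. This also holds at $t=0$, because $\phi(\Gamma_0)=0$. Taking differences in (5) gives, for $k\ge1$,
$$\Gamma_k=h+\mathbb EM_{k+a},\qquad M_k=\Gamma_k-\phi(\Gamma_k)+\phi(\Gamma_{k-1}).\tag{16}$$
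Let $u_k=\phi(\Gamma_k)-\phi(\Gamma_{k-1})$ and $r_j=\Pr\{a>j\}$. By (6) and (S2), $0\le u_k\le d_k$. Since $\mathbb E\Gamma_{k+a}-\Gamma_k=\sum_{j\ge1}(r_j+\theta_j)d_{k+j}$, equation (16) becomes
$$\theta_0u_k=h+\sum_{j\ge1}\big[r_jd_{k+j}+\theta_j(d_{k+j}-u_{k+j})\big].$$
In particular, $u_k>0$ and $d_k>0$.

The ratios $\mu_k=u_k/d_k$ are slopes of consecutive chords of $\phi$. So they are nondecreasing, with $0<\mu_k<1$ for $k\le k_1$ and $\mu_k=1$ for $k>k_1$. We obtain
$$\theta_0\mu_kd_k=R_k,\qquad R_k=h+\sum_{j\ge1}\big[r_j+\theta_j(1-\mu_{k+j})\big]d_{k+j}.\tag{17}$$

*2) The tail.* Choose a $\beta$-greedy policy that always transmits when $t\ge k_1$. For $k\ge k_1$, identity (14) gives
$$\beta\Gamma_k=\mathbb E_k\sum_{m=1}^{\tau_{k-1}}(C[m]-g_\beta).$$
During this passage a packet is sent in every slot. The passage from $k+1$ to $k$ is thus the same process with one more packet in the queue. Its mean length is $1/(1-\bar a)$ by Wald's identity. Hence $d_{k+1}=h/(1-\bar a)$ for all $k\ge k_1$.

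*3) Downward induction.* Let $1\le k\le k_1$. Suppose that $d_{k+1}\ge d_{k+2}\ge\cdots$, with the first inequality strict if $k<k_1$. In each term of $R_k$, both factors are nonnegative and are at least the corresponding factors of $R_{k+1}$. So $R_k\ge R_{k+1}$.

If $k=k_1$, then $\mu_k<\mu_{k+1}$, and (17) gives $d_k>d_{k+1}$.

If $k<k_1$, the coefficient $r_1+\theta_1(1-\mu_{k+1})$ is positive, because $\mu_{k+1}<1$ and $r_1+\theta_1>0$. Since $d_{k+1}>d_{k+2}$, we get $R_k>R_{k+1}$. As $\mu_k\le\mu_{k+1}$, again $d_k>d_{k+1}$. This proves Lemma 5.

*4) Proof of Corollary 1.* By Lemma 5 and (17), the difference
$$M_{k+1}-M_k=(1-\mu_{k+1})d_{k+1}+R_k/\theta_0$$
is nonincreasing in $k$. So $M$ is concave, and (16) gives $\Gamma_k\ge h+\mathbb EM_{k+a'}$.

The two laws have the same mean. By Lemma 5, $\Gamma'_k-\Gamma_k$ is therefore eventually constant. Suppose its maximum $\xi$ is positive, and let $k\ge1$ be the first maximizer. The functions $\phi(x)$ and $x-\phi(x)$ are nondecreasing, and $\phi$ is convex. Hence, for every $j\ge1$,
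$$M'_j\le\Gamma_j+\xi-\phi(\Gamma_j+\xi)+\phi(\Gamma_{j-1}+\xi)\le M_j+\xi.$$
The first inequality is strict at $j=k$, since $P_W\le\Gamma'_{k-1}<\Gamma_{k-1}+\xi$. As $\Pr\{a'=0\}>0$, we get $\xi\le\mathbb E[M'_{k+a'}-M_{k+a'}]<\xi$, a contradiction. ∎

## Appendix F: The Proof of Theorem 2

*1) Optimal policies have convex thresholds.* Take $\beta$ and the simple optimal policy from Theorem 1. By Lemma 2(2), it suffices to find a convex threshold vector such that (3) holds at every state where a policy acts $\beta$-greedily.

If $\beta=0$, then by (6) the greedy action is always to transmit. Any convex threshold vector with $\kappa_1<1$ works.

Let $\beta>0$. By Lemma 5, the points $(\Gamma_k,k)$, $0\le k\le k_1$, have positive and strictly increasing chord slopes $1/d_k$. For small $\alpha>0$, interpolate the points $(\Gamma_k,k-\alpha\Gamma_k^2)$ linearly and add $\alpha x^2$. The result is a strictly increasing, strictly convex function $\hat\kappa$ on $[\Gamma_0,\Gamma_{k_1}]\supseteq[P_W,P_1]$, with $\hat\kappa(\Gamma_k)=k$.

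Then $\kappa_w=\hat\kappa(P_w)$ defines a convex threshold vector. For $k\le k_1$, the numbers $k-\kappa_w$ and $\Gamma_k-P_w$ have the same sign. For $k>k_1$, both are positive. This proves part (1).

*2) Every simple convex threshold policy occurs.* Let $f$ be simple and follow $\kappa$. Suppose that $\kappa_w=k$ is a positive integer and $f_{k,w}\in\{0,1\}$. Move $\kappa_w$ slightly up if $f_{k,w}=0$, and slightly down if $f_{k,w}=1$. This preserves (2) and (3). We may thus assume that, for $k\ge1$, the equality $k=\kappa_w$ holds only at the randomized state, if there is one.

Take $c=1$ and any $\beta_0>\sigma_1$. Put $\sigma_0=\beta_0$, $\sigma_W=0$, and
$$\eta_w=\frac{\sigma_{w-1}-\sigma_w}{\beta_0},\qquad w=1,\dots,W.$$
These numbers are positive and sum to one. The function $\phi$ of Appendix E then has slope $\sigma_w/\beta_0$ on $[P_{w+1},P_w]$, so $\beta_0\phi(P_w)=\kappa_w$.

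Under $\epsilon$-traffic, Lemma 3 gives $\Gamma_k\to\Gamma_k^\circ$, where $\beta\phi(\Gamma_k^\circ)=k$. Therefore
$$\operatorname{sign}(\Gamma^\circ_k-P_w)=\operatorname{sign}\big(k-\beta\kappa_w/\beta_0\big).\tag{18}$$

Choose $0<\beta_-<\beta_0<\beta_+$ so close together that (18) is constant on $[\beta_-,\beta_+]$ at each non-randomized state with $k\le\lfloor\kappa_1\rfloor+1$. There are finitely many such states. By uniform convergence, for small $\epsilon$ the number $\Gamma_k-P_w$ has the sign of $k-\kappa_w$ at all of them, throughout the interval. The same holds for larger $k$, because $\Gamma_k$ is increasing.

At the randomized state, if there is one, (18) is positive at $\beta_-$ and negative at $\beta_+$. For small $\epsilon$, Lemma 1 then gives an intermediate $\beta$ at which $\Gamma_k=P_w$ in that state. If there is no randomized state, take $\beta=\beta_0$.

For this $\beta$ the policy $f$ is $\beta$-greedy, and the greedy action is unique wherever $f$ does not randomize. Set $P_{aver}=P(f)$, which exceeds $P_{\min}$ for small $\epsilon$ by Lemma 3(2). Under $\epsilon$-traffic every state $(k,w)$ is reachable under every stationary policy. Lemma 2(2) now gives part (2). ∎
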